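# Sharp Divergence Thresholds for a Constrained Anti-Hebbian Learning Algorithm with Nonstationary Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—For stationary data, Choy and Siu proved that the differential equation of the constrained anti-Hebbian rule of Gao, Ahmad, and Swamy converges from the zero weight vector. They proposed restarting the rule there when it diverges, for instance during tracking. We ask whether zero remains a safe start when the input statistics change. Let the data come from a linear system $a$ with $n\ge2$ coefficients. 1) For fixed $a\ne0$, noise-free data, and a constant learning rate $\mu$, the rule started at zero is bounded for all sequences of input vectors of norm at most $B$ if and only if $\mu B^2\le 2(1-|a|^2)/(1+|a|^2)^2$. 2) For the differential equation, with white noise of equal power on all components and a time-varying input of eigenvalue spread at most $\kappa$, we find the exact set of initial weights that no input can drive to infinity. Zero lies in this set for every fixed $a$ if and only if $\kappa\le3+2\sqrt2$. This constant cannot be raised for tapped delay lines of unrestricted length. 3) If $a$ also varies, subject to $|a|\le A$, zero is safe for the differential equation if and only if $\kappa A^2\le1$. When the sign of $a$ is unknown, no other start does better in 2) or 3).**

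***Index Terms*—Anti-Hebbian learning, eigenvalue spread, nonstationary input, re-initialization, total least squares.**

## I. INTRODUCTION

When both the input and the output of a linear system are measured with noise, its coefficients are usually estimated by total least squares (TLS). Given samples $\xi(t)=[x(t)^T,d(t)]^T$ with $x(t)\in\mathbb R^n$, Gao *et al.* [2] proposed the division-free rule

$$w(t+1)=w(t)-\mu\,\eta(t)\,[x(t)+d(t)w(t)],\qquad \eta(t)=w(t)^Tx(t)-d(t). \tag{1}$$

Here $w$ holds the $n$ free components of the weight vector $\Psi=[w^T,-1]^T$.

Suppose that $x$ and $d$ are noisy measurements of a signal $x_0$ and of $a^Tx_0$. The noise is assumed to be uncorrelated with $x_0$, with correlation matrix $\sigma^2I$. Let $S(\tau)$ be the correlation matrix of $x_0$ at time $\tau=\mu t$. The correlation matrix of $\xi$ is then

$$R(\tau)=\begin{bmatrix}I\\a^T\end{bmatrix}S(\tau)\begin{bmatrix}I&a\end{bmatrix}+\sigma^2(\tau)I . \tag{2}$$

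Its minor component is parallel to $[a^T,-1]^T$, so the TLS solution is $a$ whatever the positive definite matrix $S(\tau)$. When (1) is averaged, $\sigma^2$ cancels and we obtain

$$\frac{dw}{d\tau}=-S(w-a)-w\,a^TS(w-a). \tag{3}$$

Choy and Siu [1] studied (3) for constant $R$. They showed that it can reach infinity in finite time, and they found an invariant region of convergence which always contains $w=0$. On this basis they proposed a "projection" approach, in which $w$ is reset to zero whenever divergence is detected. One motivation was the tracking of a time-varying source.

The later analyses of TLS and Hebbian-type neurons known to us also keep the correlation matrix fixed. These include the study of convergence domains and divergence in [3], the deterministic discrete-time method [4], and the global stability result for a Hebbian/anti-Hebbian network in [5]. For the least-mean-squares (LMS) rule, stationarity is not needed. On noise-free data its weight error never increases, for any input, provided that $\mu|x|^2\le2$ (see, e.g., [6]).

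The objective of this paper is to decide when zero remains safe for (1) and (3) under a changing input. To our knowledge, this has not been examined. The answer is not automatic even when $a$ is fixed: an input can pass through a succession of states, each of which alone gives convergence to $a$, and still drive the weights to infinity.

An *input of spread* $\kappa$, where $1<\kappa<\infty$, is a measurable, locally bounded, symmetric positive definite function $S(\tau)$ with $\lambda_{\max}(S(\tau))\le\kappa\lambda_{\min}(S(\tau))$. An initial weight is *safe* if the solution of (3) exists for all $\tau\ge0$ under every such input. For fixed $a$ we write

$$r=|a|,\qquad g=1+r^2,\qquad G=I+aa^T .$$

Section II gives the exact worst-case learning rate of (1) for noise-free data. Section III determines the safe initial weights of (3), and then treats delay lines and moving systems. Section IV gives examples. Section V returns to the noisy rule and to the "projection" approach.

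## II. DIVERGENCE OF THE LEARNING RULE FOR NOISE-FREE DATA

*Theorem 1:* Let $n\ge2$, $a\neq0$, $\mu>0$, $d(t)=a^Tx(t)$, and $w(0)=0$. The sequence (1) is bounded for every input sequence with $|x(t)|\le B$ if and only if

$$\mu B^2\le\frac{2(1-r^2)}{(1+r^2)^2}. \tag{4}$$

Under (4), $|w(t)|\le 2r/(1-r^2)$ for all $t$. □

*Proof of Theorem 1:* Take the first coordinate axis along $a$, and put

$$D=1+a^Tw,\qquad v=\frac{a-w}{D},\qquad z=r\sqrt g\,G^{-1/2}v .$$

Then $z_1=a^Tv$, $D=g/(1+z_1)$, $|v|\le|z|/r$, and $\eta=-Dv^Tx$. Initially $z=(r^2,0,\dots,0)$.

Call a step *regular* if $\mu\eta d<1$, and mark updated values by $+$. From (1), $a-w^+=(1-\mu\eta d)(a-w)+\mu\eta Gx$. A regular step therefore gives

$$D^+=(1-\mu\eta d)D,\qquad z^+=z-\tilde\mu\,yy^Tz, \tag{5}$$

where $y=G^{1/2}x$ and $\tilde\mu=\mu/(1-\mu\eta d)$. In particular, regular steps keep $D$ positive. Since $|y|=|\xi|$,

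$$|z^+|^2=|z|^2-\frac{\tilde\mu\,(y^Tz)^2}{1-\mu\eta d}\,\bigl[2-\mu(|\xi|^2+2\eta d)\bigr]. \tag{6}$$

Suppose that (4) holds, so that $r<1$. If $|z|\le r^2$, then $0<D\le g/(1-r^2)$ and $|v|\le r$. Hence

$$\mu(|\xi|^2+2\eta d)\le\mu B^2g\Bigl(1+\frac{2r^2}{1-r^2}\Bigr)=\frac{\mu B^2g^2}{1-r^2}\le2 .$$

The step is thus regular, and $|z^+|\le|z|$ by (6). By induction $|z|\le r^2$ at all times, and $|w|\le r+D|v|\le2r/(1-r^2)$.

Suppose now that (4) fails. Choose $m_0\in(0,1)$ with $m_0\le r^2$ and $\mu B^2g(1+m_0)/(1-m_0)>2$. For $r<1$ take $m_0=r^2$, and otherwise take $m_0$ close to one. Confine the inputs to a fixed plane containing $a$, so that $z$ stays in that plane. We claim that, from any state in this plane with $D>0$ and $|z|\ge m_0$, regular steps can make $D$ arbitrarily large.

Assume the contrary, and let $K$ be the closure of the set of states $z$ reachable by regular steps. Then $1+z_1\ge\varepsilon$ on $K$ for some $\varepsilon>0$. By continuity, regular steps map $K$ into itself.

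Take $z\in K$ and a line through the origin. Apply repeatedly one input $x$ for which $y$ is normal to this line. Since $D\le g/\varepsilon$, a sufficiently small $x$ gives, by induction, $|\mu\eta d|\le1/2$, $\tilde\mu|y|^2\le1$, and nonincreasing $|z|$. As $\tilde\mu\ge2\mu/3$, the iterates (5) converge to the orthogonal projection of $z$ on the line. This projection therefore belongs to $K$.

Now project successively on $k$ lines spaced $\theta/k$ apart. This rotates $z$ by $\theta$ and multiplies its length by $\cos^k(\theta/k)$, which tends to one. Thus $K$ is a union of circles about the origin, all of radius at most $1-\varepsilon$. Let $m\ge m_0$ be the largest radius.

At the point $z=(-m,0)\in K$, an input along $a$ gives

$$\mu(|\xi|^2+2\eta d)=\mu|x|^2g\,\frac{1+m}{1-m},\qquad \mu\eta d=\mu|x|^2g\,\frac{m}{1-m}.$$

We can choose $|x|\le B$ so that the first quantity is slightly larger than two. The second is then smaller than one, so the step is regular. By (6) it increases $|z|$ beyond $m$. This contradiction proves the claim.

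When $D$ is large, $z_1$ is close to $-1$, so $|z|\ge m_0$ and the claim applies again. Concatenating the resulting input blocks gives one sequence along which $D$, and hence $|w|$, is unbounded. □

As $r\to0$, (4) becomes the LMS condition. For $r\ge1$, no positive learning rate works. Rotating a vector by many nearby projections is a classical device (see, e.g., [7]). It is harmless in LMS, but in (1) it can carry $z$ toward the line $z_1=-1$, where $w$ is infinite. The inputs used above are highly ill-conditioned, so we next ask how much eigenvalue spread is needed.

## III. SAFE INITIAL WEIGHTS FOR THE DIFFERENTIAL EQUATION

### A. Earlier Approaches and Tools

The invariant region of [1] is defined by the signs of the components of $\Psi$ along the eigenvectors of $R$. These eigenvectors move when $S$ varies, so that argument no longer applies. We use two classical facts instead, together with the method of worst-case trajectories for planar systems (see, e.g., [10]).

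*1) Linearization:* Like other Riccati equations [8], (3) comes from a linear system. Let

$$\frac{dp}{d\tau}=Sv,\qquad\frac{ds}{d\tau}=-a^TSv,\qquad v=sa-p, \tag{7}$$

with $p(0)=w(0)$ and $s(0)=1$. Differentiation shows that $w=p/s$ solves (3) until the first zero of $s$. Since $(p,s)$ never vanishes, $|w|\to\infty$ at that zero. This remains true if $a$ depends on $\tau$.

For fixed $a$, the quantity $s+a^Tp$ is constant, and so

$$\frac{dv}{d\tau}=-GSv,\qquad v(0)=a-w(0),\qquad gs=1+a^Tw(0)+a^Tv. \tag{8}$$

*2) The Angle of a Positive Matrix:* Define $\rho$ and $\varphi\in(0,\pi/2)$ by

$$\rho=\sin\varphi=\frac{\kappa-1}{\kappa+1}.$$

If $S$ has spread at most $\kappa$, the angle between $v$ and $Sv$ is at most $\varphi$ [9]. Indeed, after rescaling, $\|S-I\|\le\rho$.

This bound is attained. Let $v\ne0$ lie in a given oriented plane, and let $u$ be $v$ rotated by $-\varphi$. Then $|u\cos\varphi-v|=\rho|v|$, so $u\cos\varphi=(I+\rho H)v$ for a unique reflection $H$ of the plane. Extend $H$ by zero on the orthogonal complement. The matrix $S=(I+\rho H)/\cos\varphi$ has spread $\kappa$, depends smoothly on $v$, and satisfies $Sv=u$.

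### B. A Fixed System

Let $a\ne0$. In a plane containing $a$, with the $X$-axis along $a$, the choice of $S$ just described turns (8) into

$$\dot X=-g(X\cos\varphi+Y\sin\varphi),\qquad \dot Y=X\sin\varphi-Y\cos\varphi. \tag{9}$$

The polar angle $\theta$ of $(X,Y)$ satisfies

$$\dot\theta=\sin\varphi+r^2\sin\theta\cos(\theta-\varphi). \tag{10}$$

This is positive for $0\le\theta\le\theta_*$, where $\theta_*=\pi/2+\varphi$. The solution starting at $(1,0)$ therefore reaches the angle $\theta_*$ at a finite time $\tau_*$. Along this arc $X$ decreases, to a value which we call $-\Omega$. At the end of the arc the tangent is vertical.

Let $\Gamma$ be this arc followed by the vertical segment down to $(-\Omega,0)$. It is a $C^1$ curve which meets each ray of the closed upper half-plane once, transversally. Let $N(X,Y)$ be the positively homogeneous function of degree one which equals one on $\Gamma$. For $v\in\mathbb R^n$, put $N(v)=N(X,Y)$, where $X=a^Tv/r$ and $Y$ is the length of the part $v_\perp$ of $v$ orthogonal to $a$.

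Finally, define

$$\beta=\frac{r^2(1-\rho^2)}{2\rho}-\rho,\qquad h(\beta)=\int_0^\infty\frac{dy}{y^2+2\beta y+1}. \tag{11}$$

Thus $h=\arccos\beta/\sqrt{1-\beta^2}$ for $|\beta|<1$, $h(1)=1$, and $h=\operatorname{arccosh}\beta/\sqrt{\beta^2-1}$ for $\beta>1$.

*Theorem 2:* Let $n\ge2$, let $a\ne0$ be fixed, and consider inputs of spread $\kappa$.

1. The weight $w(0)$ is safe if and only if
$$r\,\Omega\,N\bigl(a-w(0)\bigr)<1+a^Tw(0). \tag{12}$$
In that case $w(\tau)\to a$ whenever $\int_0^\infty\lambda_{\min}(S)\,d\tau=\infty$.

2. Zero is safe if and only if $Q<1$, where
$$Q=r^2\Omega=r^2\rho\,\exp\{-(\beta+1/\rho)\,h(\beta)\}. \tag{13}$$

3. Zero is safe for every $a$ if and only if $\kappa\le3+2\sqrt2$. For each larger $\kappa$ there is a finite $r_*(\kappa)>1$ such that zero is safe exactly when $r<r_*(\kappa)$. Zero is safe for every $\kappa$ if and only if $r\le1$. □

*Proof of Theorem 2:* We first show that $N(v(\tau))$ is nonincreasing for every input. We may assume $v\ne0$.

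Let $u=Sv$. When $Y>0$, let $u_1,u_2$ be the components of $u$ along $a/r$ and $v_\perp/Y$. By (8),

$$\dot X=-gu_1,\qquad\dot Y=-u_2 .$$

At almost every time with $Y=0$, both $\dot v_\perp$ and $\dot Y$ vanish, so $u$ is parallel to $a$ and the same equations hold with $u_2=0$. Projection on a plane containing $v$ does not increase the angle between $u$ and $v$. Hence

$$(u_1,u_2)=c\,(\cos(\theta+\psi),\ \sin(\theta+\psi)),\qquad c>0,\quad|\psi|\le\varphi .$$

The gradient of $N$ is a positive multiple of the outward normal of $\Gamma$. For $\theta\le\theta_*$, (9) shows that this normal is $(-\sin(\theta-\varphi),\,g\cos(\theta-\varphi))$. Its inner product with $(\dot X,\dot Y)$ is

$$-gc\sin(\varphi+\psi)\le0 .$$

For $\theta_*\le\theta\le\pi$ the normal is $(-1,0)$, and the inner product is $gc\cos(\theta+\psi)$. This is nonpositive because $\pi/2\le\theta+\psi\le3\pi/2$. Thus $N(v(\tau))$ is nonincreasing.

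Since $\Gamma$ lies in $X\ge-\Omega$, we have $-a^Tv(\tau)\le r\Omega N(v(0))$. By (8),

$$gs(\tau)\ge1+a^Tw(0)-r\Omega N(v(0)). \tag{14}$$

So (12) implies safety. Moreover, $E=v^TG^{-1}v$ satisfies $\dot E=-2v^TSv\le-2\lambda_{\min}(S)E$. Since $w-a=-v/s$, the convergence statement follows.

Conversely, suppose that (12) fails. Then $v(0)\neq0$. Its angle is smaller than $\theta_*$, for otherwise $r\Omega N(v(0))=-a^Tv(0)=a^Tw(0)-r^2$ and (12) would hold. Use the input which produces (9) in a plane containing $a$ and $v(0)$. Then $v$ follows the arc of $N(v(0))\,\Gamma$, and equality holds in (14) at the end of that arc. Hence $s$ has a zero. This proves 1).

For $w(0)=0$ we have $N(a)=r$, so (12) reads $r^2\Omega<1$. To compute $\Omega$, let $W=X\dot Y-Y\dot X$ along the arc of $\Gamma$. This is a Wronskian of (9), so

$$W(\tau)=\rho\,e^{-(g+1)\tau\cos\varphi}.$$

At $\tau_*$ we have $(X,Y)=(-\Omega,\Omega\cot\varphi)$, which gives $W=\Omega^2/\rho$. Thus $\Omega=\rho\,e^{-(g+1)\tau_*\cos\varphi/2}$.

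The variable $y=\cos(\theta-\varphi)/\sin\theta$ decreases from $\infty$ to $0$ along the arc. It satisfies

$$\frac{dy}{d\theta}=-\frac{\cos\varphi}{\sin^2\theta},\qquad\frac1{\sin^2\theta}=\frac{y^2-2\rho y+1}{\cos^2\varphi}.$$

Substitution in (10) gives $\tau_*=h(\beta)\cot\varphi$. Since $\frac12(g+1)\cos\varphi\cot\varphi=\beta+1/\rho$, we obtain (13), which proves 2).

For 3), fix $\kappa$ and note that $\beta$ increases with $r$. We can rewrite (13) as

$$\ln\frac{Q}{2\tan^2\varphi}=\bigl[\ln(1+\beta)-(1+\beta)h\bigr]+\ln\frac{\beta+\rho}{\beta+1}-\Bigl(\frac1\rho-1\Bigr)h .$$

The last two terms are strictly increasing in $\beta$. Since $h'=(\beta h-1)/(1-\beta^2)$, the bracket has derivative

$$\frac{2-(1+\beta)h}{1-\beta^2},\qquad\beta\ne1 .$$

For $\beta=\cos\omega$, we have $(1+\beta)h=\omega\cot(\omega/2)<2$. For $\beta=\cosh\omega$, we have $(1+\beta)h=\omega\coth(\omega/2)>2$. The derivative is positive in both cases.

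As $\beta\to\infty$, $(1+\beta)h=\ln(2\beta)+o(1)$. Hence $Q$ increases strictly with $r$, from $0$ to the limit $\tan^2\varphi$. The condition $\tan^2\varphi\le1$ is the same as $\kappa\le3+2\sqrt2$.

Finally, fix $r$. By (13), $Q<r^2$. As $\rho\to1$, we have $\beta+1/\rho=O(1-\rho)$. Also $1+\beta\ge1-\rho$, so $h=O((1-\rho)^{-1/2})$. Therefore $Q\to r^2$, and 3) follows. □

### C. Structured Inputs

In a tapped delay line with a locally stationary input, $S$ is a Toeplitz matrix. The extremal input above need not be of this form. The next theorem shows that some structure removes the danger entirely, but Toeplitz structure in general does not.

*Theorem 3:* Let $a$ be fixed and $w(0)=0$.

1. If the matrices $S(\tau)$ commute with one another, the solution of (3) exists for all time, whatever $a$ and $\kappa$.

2. Let $S_1,S_2$ be positive definite, and let $b$ be a unit vector with $b^TS_2S_1b<0$. Take $a=rb$, with $S=S_1$ for $\tau<1/r$ and $S=S_2$ afterwards. For all large $r$, the solution reaches infinity before $\tau=2/r$.

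3. For every $\kappa>3+2\sqrt2$ and all large even $n$, the hypothesis of 2) is met by two symmetric Toeplitz matrices of spread at most $\kappa$. □

*Proof of Theorem 3:* For 1), use a common eigenbasis, so that $S=\operatorname{diag}(\lambda_i(\tau))$. With $y_i=a_ip_i$, (7) gives

$$\dot y_i=\lambda_i(a_i^2s-y_i),\qquad\dot s=\sum_i\lambda_i(y_i-a_i^2s).$$

All off-diagonal coefficients of this linear system are nonnegative. Hence $s$ and the $y_i$ stay nonnegative. Then $\dot s\ge-(a^TSa)s$, so $s$ stays positive.

For 2), put $q=rp$, use the time $\zeta=r^2\tau\in[0,2r]$, and let $\alpha_j=b^TS_jb$. On segment $j$, (7) becomes

$$\frac{dq}{d\zeta}=S_j\Bigl(sb-\frac q{r^2}\Bigr),\qquad\frac{ds}{d\zeta}=-\alpha_js+\frac{b^TS_jq}{r^2}. \tag{15}$$

The derivative of $|p|^2+s^2$ in (7) is $-2v^TSv\le0$, so $|q|\le r$. The second equation then gives $|s|\le e^{-\zeta\min\alpha_j}+O(1/r)$, and the first gives $q=O(1)$ on $[0,2r]$.

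Using this improved bound, we get $s=e^{-\alpha_1\zeta}+O(r^{-2})$ on $[0,r]$ and $s=O(r^{-2})$ on $[r,2r]$. Consequently $q=S_1b/\alpha_1+O(1/r)$ on $[r,2r]$. One more integration of the second equation yields

$$s\big|_{\zeta=2r}=\frac1{r^2}\Bigl[\frac{b^TS_2S_1b}{\alpha_1\alpha_2}+O(1/r)\Bigr],$$

which is negative for large $r$.

For 3), let $n=2m$ and let $Z$ be the $m\times m$ lower shift matrix. Put

$$H_1=Z,\qquad H_2=\tfrac12(Z^2-I),\qquad S_j=\begin{bmatrix}I&\rho H_j^T\\\rho H_j&I\end{bmatrix}.$$

Each $H_j$ is lower triangular and Toeplitz, so $S_j$ is Toeplitz. Since $\|H_j\|\le1$, its spectrum lies in $[1-\rho,1+\rho]$.

Let $c_k=\cos(\pi k/2)$ and $e_k=\sin(\pi k/2)$ for $1\le k\le m$. Then $c^Te=0$, and $|c|^2$ and $|e|^2$ are $m/2+O(1)$. Apart from a bounded number of end entries,

$$Zc=e,\qquad Ze=-c,\qquad Z^Tc=-e,\qquad Z^Te=c .$$

Take $f=(c-e)/\sqrt2$ and $b_0=[c^T,f^T]^T$. Again apart from end entries,

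$$S_1b_0=\begin{bmatrix}c-\rho(c+e)/\sqrt2\\ f+\rho e\end{bmatrix},\qquad S_2b_0=\begin{bmatrix}c-\rho f\\ f-\rho c\end{bmatrix}.$$

Their inner product is $m(1-\sqrt2\rho)+O(1)$. This is negative for large $m$, because $\kappa>3+2\sqrt2$ means $\rho>1/\sqrt2$. Take $b=b_0/|b_0|$. □

The number $3+2\sqrt2$ is known as the spread up to which $S_1S_2+S_2S_1$ must be positive semidefinite [11], [9]. Part 2) explains why it appears here. Theorem 2 shows further that, below this spread, no number of changes and no size of $a$ can cause divergence from zero.

### D. A Moving System

*Theorem 4:* Let $n\ge2$ and $w(0)=0$. The solution of (3) exists for all time, for every input of spread $\kappa$ and every measurable $a(\tau)$ with $|a(\tau)|\le A$, if and only if $\kappa A^2\le1$. In that case $|w(\tau)|\le1$. □

*Proof of Theorem 4:* With $\ell=|w|$, (3) gives

$$\tfrac12\,\frac{d\ell^2}{d\tau}=-(w-a)^TS(w+\ell^2a). \tag{16}$$

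At $\ell=1$ the right side is $a^TSa-w^TSw$, which is nonpositive if $\kappa A^2\le1$. By local Lipschitz continuity it is then at most a locally bounded multiple of $\ell^2-1$ for $1\le\ell\le2$. Gronwall's inequality shows that the unit ball is invariant.

Now let $\kappa A^2>1$, or equivalently $\rho(1+A^2)>1-A^2$. Work in a fixed plane. A short interval with constant $a\ne0$ and $S=I$ makes $w$ nonzero.

From then on, choose $a$ of length $A$ at a right angle to $w$, with a fixed orientation. Choose $S=I-\rho H$, where $H$ is the reflection of the plane which takes the direction of $w-a$ to that of $w+\ell^2a$, extended by zero. These choices depend smoothly on $w\ne0$, and $S$ has spread $\kappa$. Equation (16) becomes

$$\frac{d\ell}{d\tau}=\rho\sqrt{\ell^2(1+A^2)^2+A^2(1-\ell^2)^2}-\ell(1-A^2).$$

The right side is positive for every $\ell>0$ and is asymptotic to $\rho A\ell^2$. Hence $\ell$ becomes infinite in finite time. Evaluating $a$ and $S$ along this solution gives the required functions of $\tau$. □

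## IV. EXAMPLES

The following examples are evaluations of the theorems, not simulations.

The system used in the experiments of [1] is $a=[-0.3,-0.9,0.8,-0.7,0.6]^T$, for which $r^2=2.39$. By Theorem 1, no positive learning rate keeps (1) bounded for all bounded noise-free sequences of input vectors. Formula (13) gives $Q\approx0.54$ at $\kappa=19$ and $Q\approx0.91$ at $\kappa=49$. It reaches one near $\kappa=61$.

For a delay line with two taps, all symmetric Toeplitz matrices commute. By Theorem 3, the solution of (3) from zero then exists for all time, for every fixed system.

Three taps are enough for divergence. Let $a=[0,r,0]^T$, a pure delay with gain $r$. Let the input be a first-order autoregressive signal of unit power, whose pole changes once from $3/4$ to $-3/4$. With $b=[0,1,0]^T$,

$$S_1b=[\tfrac34,1,\tfrac34]^T,\qquad S_2b=[-\tfrac34,1,-\tfrac34]^T,\qquad b^TS_2S_1b=-\tfrac18 .$$

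Either input alone gives convergence from zero [1]. For large $r$, changing from the first to the second at $\tau=1/r$ sends the solution to infinity.

## V. DISCUSSIONS

One might hope to repair the "projection" approach by restarting at some other point. For (3) this is impossible without knowledge of the sign of $a$.

*Proposition 1:* Suppose that the solution of (3) from zero reaches infinity for some $S(\cdot)$ and $a(\cdot)$. Then, for any $w_0$, the solution from $w_0$ reaches infinity under the same input, for at least one of the systems $a(\cdot)$ and $-a(\cdot)$.

*Proof:* In (7), $s$ is an affine function of $w(0)$. When it vanishes for $w(0)=0$, it is nonpositive for one of $w_0$ and $-w_0$. Equation (3) is unchanged by $(w,a)\mapsto(-w,-a)$. □

The results on (3) carry over to the noisy rule on finite intervals by averaging, as in [12]. We give a version which allows dependent samples.

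*Proposition 2:* Suppose that (3) has a solution on $[0,\tau_1]$, that $R$ in (2) is bounded there, and that

$$\sup_{\tau\le\tau_1}\Bigl\|\mu\sum_{t<\tau/\mu}\xi(t)\xi(t)^T-\int_0^\tau R\Bigr\|\to0 \tag{17}$$

in probability as $\mu\to0$. Then the iterate of (1) at step $\lfloor\tau/\mu\rfloor$, with the same initial weight, converges to that solution uniformly on $[0,\tau_1]$, in probability.

*Proof:* Passing to subsequences, we may assume that (17) holds almost surely. Let $L$ exceed the largest norm of the solution, and stop (1) when its norm exceeds $L$. Each increment before stopping is at most $C_L\mu|\xi|^2$. Taking traces in (17) shows that the stopped paths are asymptotically equi-Lipschitz, so they have uniform subsequential limits.

The increment is linear in $\xi\xi^T$, with coefficients polynomial in $w$. Approximating a limit path by step functions and using (17), we see that it solves (3) until its norm reaches $L$. By uniqueness it is the given solution, and it never reaches $L$. □

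Condition (17) holds for independent Gaussian samples with bounded, piecewise continuous $R$, by Kolmogorov's inequality. By the ergodic theorem, it also holds for a delay line fed by finitely many successive stationary ergodic signals of finite power. Every symmetric positive definite Toeplitz matrix arises from such a signal, namely a Gaussian autoregression.

Thus, in each divergent case of Theorems 2–4, there are data for which the rule exceeds any prescribed bound with probability tending to one as $\mu\to0$. The extremal input of Theorem 2 is smooth in $\tau$, so it changes by only $O(\mu)$ per sample. Slow variation in this sense gives no protection. We make no claim about the noisy rule over an infinite horizon.

Consider finally the "projection" approach with a fixed bound $C$ on $|w|$, and a fixed system. If $Q<1$, then $|v|\le r$ and $s\ge(1-Q)/g$ along every solution from zero. Hence

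$$|w-a|\le\frac{rg}{1-Q},$$

and a bound $C>r+rg/(1-Q)$ is never reached by (3).

If $Q\ge1$, no value of $C$ is adequate. Take the extremal input up to the first time that $|w|=C$, and repeat this piece periodically. The re-initialized solution is then periodic and never converges, although the TLS solution has not moved and the spread never exceeds $\kappa$. The same construction applies to (1) with noise-free data whenever (4) fails.

## VI. CONCLUSIONS

We have determined when the zero start of [1] survives a nonstationary input, for $n\ge2$. For a fixed nonzero system and noise-free data, (4) is the exact worst-case condition on the learning rate. For the differential equation with a fixed system, (12) describes all safe initial weights, and (13) gives the exact boundary for the zero start.

That start is safe for all fixed systems precisely up to the spread $3+2\sqrt2$, and for all spreads precisely up to $|a|=1$. When the system moves within a ball of radius $A$, the exact condition is $\kappa A^2\le1$. For delay lines, the constant $3+2\sqrt2$ is sharp over all lengths; we have not determined the threshold for a given length $n\ge3$.
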